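# Hardness of learning shallow-circuit states with small depth overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landau and Liu showed that a state prepared by a circuit of constant depth $d$ on a $k$-dimensional lattice can be learned in polynomial time as a circuit of depth $(2k+1)d$. We show that a depth overhead is unavoidable unless $\mathsf{NP}\subseteq\mathsf{BQP}$. For every $k\ge3$, every $\varepsilon>0$ and every linear budget of ancillas, depth $(2-\varepsilon)d$ cannot be achieved in polynomial time once the constant $d$ is large enough. On general geometries with an $\ell$-layer covering scheme, their algorithm gives depth $(2\ell-1)d$. There we rule out depth $(\ell-\varepsilon)d$ for large constant $d$, with any number of ancillas. Both results follow from the NP-hardness of approximating the depth of an explicitly given stabilizer state.

## 1 Introduction

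How shallow a circuit can be found efficiently for a state that is promised to have depth $d$? On a line, dynamic programming finds a circuit of the same depth. The known worst-case algorithms return depth $3d$ in two dimensions [HLB+24] and depth $(2k+1)d$ in $k$ dimensions [LL24]. They spend the extra depth to avoid a constraint satisfaction problem. We prove that from three dimensions on, every efficient algorithm with a linear number of ancillas has to make such a trade.

**Theorem 1** (Main result, from Theorem 3). *Fix $k\ge3$, $\varepsilon\in(0,1)$ and $r\ge0$, and let $d$ be a sufficiently large constant. Suppose a polynomial-time quantum algorithm has the following guarantee. Given copies of any $n$-qubit state $|\psi\rangle=U|0^n\rangle$, with $U$ a depth-$d$ circuit on the $k$-dimensional lattice, it outputs with probability at least $2/3$ a lattice circuit of depth at most $(2-\varepsilon)d$, with at most $rn$ ancillas, that prepares $|\psi\rangle$ with fidelity at least $1/2$. Then $\mathsf{NP}\subseteq\mathsf{BQP}$.*

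The output may use arbitrary two-qubit gates, distribute its ancillas over the sites in any way, and leave junk in them.

The algorithm of [LL24] applies to every geometry with an $(\ell,c,d)$ *covering scheme*, a cover by $\ell$ layers of small separated sets (see Section 5). It returns depth $(2\ell-1)d$. In this generality we determine the best overhead to within a factor of two.

**Theorem 2** (From Theorem 4). *Fix $\ell\ge2$ and $\varepsilon\in(0,1)$, and let $d$ be a sufficiently large constant. There is a constant $c$ such that, unless $\mathsf{NP}\subseteq\mathsf{BQP}$, depth-$d$ states on bounded-degree graphs with a given $(\ell,c,d)$ covering scheme cannot be learned in polynomial time as circuits of depth $(\ell-\varepsilon)d$. Success probability and fidelity are as in Theorem 1, and the number of ancillas is unrestricted.*

**Testing quantum circuit complexity.** The tester of [LL24] efficiently separates depth $d$ from depth greater than $(2k+1)d$. For $k\ge3$, large constant $d$ and a linear ancilla budget, Theorem 3 shows that this task becomes NP-hard when the second threshold is lowered to $(2-\varepsilon)d$. It stays hard when the tester is given a full classical description of the state.

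**Other related works.** Kim, Kim and Ranard [KKR24] also obtain depth $O(kd)$. Arunachalam, Huang and Sinha [AHS26] recover *random* brickwork circuits from their output states in every fixed dimension, with no depth overhead. Theorem 1 shows that this cannot extend to the worst case.

Hardness from pseudorandomness [SHH24] needs depth growing with $n$. At constant depth, Gheorghiu [Ghe26] gives cryptographic hardness of estimating entanglement. For CNOT circuits implementing a given matrix, it is NP-hard to distinguish depth three from depth four [QTSS26]. In our problem only the output state is prescribed, and the competing circuit may use any gates.

**Origins of the techniques.** The passage from label cover to sparse solutions of linear systems follows [ABSS97]. Lemma 3 is a local indistinguishability argument in the tradition of [BHV06, Haa16]. Our states use tensor products of complexes, as in homological product codes [BH14], and the growth with $\ell$ is modeled on the cup-length bound for covering numbers [Sch66]. The use of random strings to turn long lists into large circuits is inspired by [Hir22]. The replacement process of [LL24] is our tool for reading labels out of a circuit.

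**Discussion.** Our lattice bound does not grow with $k$, and the geometries in Theorem 2 are not Euclidean lattices. It remains open whether a growing overhead is computationally necessary on lattices. The case $k=2$, and Theorem 1 without the ancilla budget, are also left open.

## 2 Constraints on the state vs constraints on the circuit

Local marginals of a shallow-circuit state are easy to learn and determine the state. A hard problem must therefore be encoded in choices that the circuit makes and the state does not record. Here is an example, included for intuition only.

Take a long ribbon of squares with coboundary map $\delta$ over $\mathbb F_2$. Let $b_0$ range over functions on its vertices and $b_1$ over functions on its edges. Consider

$$\sum_{b_0,b_1}|b_0\rangle\,|\delta b_0,\ b_1\rangle\,|\delta b_1\rangle ,$$

with the three factors placed at heights $0$, $T$ and $2T$. This state has depth about $T/2$: create the pair $(b_j,\delta b_j)$ halfway between its two destinations and move its halves apart.

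Now append gates at height $T$ that add $\delta b_0$ into $b_1$. Since $\delta^2=0$, the state is unchanged. We have two circuits of nearly equal depth, distinguished by one bit. Applying the extra gates on only half of the ribbon does change the state.

The ribbon thus acts as a wire that carries one bit of the circuit. We will connect such wires into a linear system. The main work is to show that *every* circuit of depth somewhat below $T$ assigns consistent values to the wires, whether or not it resembles these two.

## 3 The hard states

**Notations.** A geometry is a graph with one system qubit per vertex. A circuit $W$ may attach ancillas to any vertices, and all qubits start in $|0\rangle$. Each layer consists of disjoint gates on one or two qubits, at equal or adjacent vertices. The circuits returned in [LL24] are of this kind. The fidelity of $W$ is $\langle\psi|\varrho|\psi\rangle$, where $\varrho$ is its output on the system qubits.

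For $W$ of depth $D$, write $|\Psi\rangle=W|0\cdots0\rangle$ and $\langle O\rangle=\langle\Psi|O|\Psi\rangle$. For a set $A$ of qubits:

- $\mathrm{Back}(A)$ is the set of inputs in the backward lightcone of $A$.
- $A^*$ is the set of outputs in the forward lightcone of $\mathrm{Back}(A)$. It lies within distance $2D$ of $A$ and has size at most $4^D|A|$.

Sets at pairwise distance greater than $2D$ have a product reduced state in $|\Psi\rangle$. All complexes are over $\mathbb F_2$, have a fixed basis, and have differential $\delta$. Superscripts denote degrees.

### 3.1 Overview of technical challenges and new ideas

**Challenges.** An arbitrary circuit need not have any linear structure, so it is unclear what value it puts on a wire. Also, wires only enforce linear equations, which are easy to solve.

**Key ideas.** We probe the circuit with Pauli strings that its lightcones cannot detect. This yields a list of labels for each vertex of a label cover instance, and the equations force neighboring lists to match. Hardness comes from showing that the lists are short. On a lattice, each listed label forces a small part of the circuit to store many rows of a random table. On general geometries, the number of qubits in a lightcone already limits the lists.

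### 3.2 Networks

A label cover instance is a $\Delta$-regular bipartite graph with a map $\pi_e:[q]\to[q]$ on each edge $e=(v,v')$. A labeling satisfies $e$ if $\pi_e$ sends the label of $v$ to that of $v'$.

**Fact 1** ([AS98, ALM+98, Raz98, Fei98]). *For every $\gamma\in(0,1/2)$ there are $q,\Delta\le\gamma^{-O(1)}$ for which it is NP-hard to distinguish satisfiable instances (yes) from instances where every labeling satisfies at most a $\gamma$ fraction of the edges (no).*

The standard instances are biregular, and cloning vertices makes them regular.

Given lists $L(v)\subseteq[q]$, call $e$ *matched* if $\pi_e(L(v))\cap L(v')\ne\emptyset$. Choosing a random label from each nonempty list gives the following.

**Fact 2.** *In a no instance, lists of size at most $w$ match at most a $\gamma w^2$ fraction of the edges.*

**Definition 1** (Network). A network consists of a graph $G$ of degree at most four, a set of unknowns, and a set of relations. Each unknown $\xi$ has a *track* $P_\xi$, which is a subtree of $G$. A relation is an $\mathbb F_2$-linear equation in at most three unknowns, with right side $0$ or $1$. It is placed at a vertex common to the tracks of its unknowns.

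To encode label cover, we choose a tree $P_v\subseteq G$ for each $v$, and distinct vertices $x_e\in P_v\cap P_{v'}$ for the edges $e=(v,v')$. The unknowns $z_{v,a}$, $a\in[q]$, have track $P_v$. At $x_e$ we place a *checker* for the equations

$$\sum_{a:\,\pi_e(a)=a'}z_{v,a}=z_{v',a'}\quad(a'\in[q]),\qquad\sum_{a'}z_{v',a'}=1 .$$

Each sum is evaluated by a balanced binary tree of auxiliary unknowns with track $\{x_e\}$. Each unknown occurs in $O(1)$ relations of a checker, and exactly one of these relations has right side $1$. All relations outside checkers will have right side $0$.

A satisfying labeling gives a solution in which $z_{v,\cdot}$ is the indicator of the label of $v$. Only $O(\log q)$ auxiliary unknowns in each checker then equal $1$.

If given lists leave $e$ unmatched, some relations at $x_e$ add up to

$$\sum_{a:\,\pi_e(a)\in L(v')}z_{v,a}+\sum_{a'\notin L(v')}z_{v',a'}=1 .\tag{1}$$

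This equation has at most $2q$ terms and *involves only unlisted labels*.

A network defines a complex $K^0\xrightarrow{\delta}K^1$. The basis of $K^0$ consists of the pairs $(\xi,x)$ with $x$ a vertex of $P_\xi$. The basis of $K^1$ consists of the pairs $(\xi,x)$ with $x$ an edge of $P_\xi$, together with the relations. We set

$$\delta(\xi,x)=\sum_{\text{edges }x'\text{ of }P_\xi\text{ at }x}(\xi,x')+\sum(\text{relations at }x\text{ containing }\xi).$$

For a subgraph $G'\subseteq G$, let $C(G')$ be its cochain complex, in which $\delta$ sends a vertex to the sum of its edges. Define $u:C(G')\to K$ by sending each $x_e$ to its relation with right side $1$, and all other vertices and all edges to zero.

Suppose we have a solution such that $G'$ contains the track of every unknown equal to $1$. For a vertex or edge $x$ of $G'$, put

$$f(x)=\sum_{\xi=1,\ x\in P_\xi}(\xi,x).$$

Then

$$\delta f+f\delta=u .\tag{2}$$

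Indeed, at a vertex $x$ the edge terms cancel, and each relation at $x$ gets its left side as coefficient. On edges both sides vanish.

**Definition 2** (String). Suppose some relations at a vertex $x$ add up to $\sum_{\xi\in\Xi}\xi=\nu$. Choose an *end* $x_\xi\in P_\xi$ for each $\xi\in\Xi$. The corresponding string $\sigma\in K^1$ is the sum of those relations and of all $(\xi,x')$, where $\xi\in\Xi$ and $x'$ is an edge on the path in $P_\xi$ from $x$ to $x_\xi$. We call $\nu$ its *sign*.

For $z\in K^0$ and $\chi\in C^0(G')$, telescoping along the paths and the definition of $u$ give

$$\sigma\cdot\delta z=\sum_{\xi\in\Xi}z(\xi,x_\xi),\qquad\sigma\cdot u\chi=\nu\,\chi(x).\tag{3}$$

### 3.3 From networks to states

Let $C$ be a direct sum of complexes $C(G_i)$ for subgraphs $G_i\subseteq G$, with $u$ defined on each summand. Let $R$ be the cochain complex of a path with vertices $0,\dots,p$, which we call *slices*. Fix $t\ge1$ and put

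$$M_j=K^{\otimes j}\otimes C^{\otimes(t-j)}\otimes R\qquad(0\le j\le t).$$

The map $u_j:M_{j-1}\to M_j$ applies $u$ to the $j$-th factor. It raises degree by one and commutes with $\delta$.

Assign each edge of $G$ and of the path to one of its endpoints. Every basis element of $M_j$ then has a *location* in $G^t\times\{0,\dots,p\}$. The map $\delta$ connects equal or adjacent locations. The map $u_j$ sends a basis element to zero or to a single basis element at the same location.

**Definition 3** (Network state). Let $S$ be the linear code of all tuples $(\alpha_j,y_j)_{j=0}^t$ of the form

$$\alpha_0=b_0,\qquad\alpha_j=b_j+u_jb_{j-1}\ \ (j\ge1),\qquad y_j=\delta b_j,$$

where the $b_j\in M_j^j$ are arbitrary. The network state $|S\rangle$ is the uniform superposition over $S$, with one qubit per coordinate.

We will place register $\alpha_j$ at height $jT$ and register $y_j$ at height $(j+1)T$. Solving for $b_t$ gives

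$$b_t=\sum_{j=0}^t u_t\cdots u_{j+1}\alpha_j .\tag{4}$$

**Lemma 1** (A solution gives a circuit). *Suppose $f:C\to K$ preserves degree and satisfies (2). Let $f_j:M_{j-1}\to M_j$ apply $f$ to the $j$-th factor. The following steps prepare $|S\rangle$ from the all-zero state.*

1. *Apply Hadamard gates to all $\alpha_j$.*
2. *Add $\delta\alpha_j$ into $y_j$ for all $j$.*
3. *Add $f_jy_{j-1}$ into $\alpha_j$ for all $j\ge1$.*

*Proof.* Substitute $b'_0=b_0$ and $b'_j=b_j+\delta f_jb_{j-1}$. This is a bijection, and $\delta b'_j=y_j$. By (2) we have $\delta f_j+f_j\delta=u_j$, so $b'_j+f_jy_{j-1}=\alpha_j$. The steps produce the uniform superposition of these tuples over all $b'$. ∎

### 3.4 Hidden strings

Given strings $\sigma_1,\dots,\sigma_t$ and a slice $\rho$, define a linear functional on $S$ by

$$\lambda_\rho=(\sigma_1\otimes\cdots\otimes\sigma_t\otimes\rho)\cdot b_t .$$

The *end elements* are the basis elements of $M_t^t$ that occur in a tensor

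$$\sigma_1\otimes\cdots\otimes(\xi,x_\xi)\otimes\cdots\otimes\sigma_t\otimes(\text{an edge of the path}),$$

where one $\sigma_i$ has been replaced by one of its ends.

**Lemma 2** (Sliding). *Suppose a codeword has $y_t=0$, and its $b_t$ vanishes on the end elements and on all elements located in some slice. Then $\lambda_0=0$ on this codeword.*

*Proof.* Pair $\delta b_t=0$ with $\sigma_1\otimes\cdots\otimes\sigma_t\otimes[\rho,\rho+1]$. By (3), the result is $\lambda_\rho+\lambda_{\rho+1}$ plus values of $b_t$ on end elements. So all the $\lambda_\rho$ agree, and one of them is zero. ∎

By (4), $\lambda_0$ is a sum of coordinates of the registers $\alpha_j$. Let $Z$ be the product of Pauli $Z$ operators on those qubits.

Say that $W$ is *$\eta$-accurate* if $\big\||\Psi\rangle-|S\rangle|\mathrm{junk}\rangle\big\|\le\eta$ for some state $|\mathrm{junk}\rangle$ of the other qubits.

**Lemma 3** (Hiding). *Let $W$ be $\eta$-accurate and let $A$ be a set of qubits. Suppose that for each $x\in A$, the functional $\lambda_0$ vanishes on all codewords supported in $\{x\}^*$. If $\|O\|\le1$ and $W^\dagger OW$ acts only on $\mathrm{Back}(A)$, then*

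$$|\langle ZOZ\rangle-\langle O\rangle|\le8|A|\eta .$$

*Proof.* Fix $x\in A$. By hypothesis, $\lambda_0$ extends from $S$ to a functional that uses no coordinate in $\{x\}^*$. So there is a Pauli operator $Z'$ outside $\{x\}^*$ with $Z'|S\rangle=Z|S\rangle$.

The projector $\Pi_x=W|0\rangle\langle0|_{\mathrm{Back}(x)}W^\dagger$ is supported in $\{x\}^*$ and fixes $|\Psi\rangle$. It therefore fixes $Z'|\Psi\rangle$, which is within $2\eta$ of $Z|\Psi\rangle$.

The $\Pi_x$ commute, so their product $\Pi$ satisfies $\|(1-\Pi)Z|\Psi\rangle\|\le2|A|\eta$. The claim follows from $\Pi(O-\langle O\rangle)\Pi=0$ and $\|O-\langle O\rangle\|\le2$. ∎

Repetition supplies the accuracy that this lemma needs.

**Lemma 4** (Many copies). *Suppose the target state has $H$ tensor factors $|S\rangle$ at pairwise distance greater than $2D$. If a depth-$D$ circuit has fidelity at least $0.01$, it is $\sqrt{40/H}$-accurate for all but at most $H/4$ of the copies.*

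*Proof.* The output on the copies is a product state, so their fidelities satisfy $\prod F_i\ge0.01$. Hence $\sum(1-F_i)<5$, and at most $H/4$ copies have $1-F_i>20/H$. Projecting copy $i$ onto $|S\rangle$ and normalizing gives a vector at squared distance $2-2\sqrt{F_i}\le2(1-F_i)$ from $|\Psi\rangle$. ∎

## 4 Detailed analysis on lattices

**Theorem 3** (Main result). *Fix $k\ge3$, $\varepsilon\in(0,1)$ and $r\ge0$. For every sufficiently large constant $d$, the following problem is NP-hard. Given stabilizer generators of a state $|\psi\rangle$ on a $k$-dimensional cube of $n$ qubits, distinguish:*

- ***Case 1.*** *$|\psi\rangle=U|0^n\rangle$ for an ancilla-free Clifford circuit $U$ of depth at most $d$.*
- ***Case 2.*** *Every circuit of depth at most $(2-\varepsilon)d$ with at most $rn$ ancillas has fidelity below $0.01$ with $|\psi\rangle$.*

### 4.1 Layout

Take $t=1$ and set

$$D=\lfloor(2-\varepsilon)d\rfloor,\qquad T=2\lfloor(1-\varepsilon/4)d\rfloor,\qquad s=\lfloor\kappa_0d\rfloor,\qquad m=s^k .$$

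A *cell* is a lattice cube of side $\kappa s$. Here $\kappa$ is a large integer depending on $k$, and $\kappa_0>0$ is then chosen small in terms of $k$ and $\varepsilon$. In particular $2T-\kappa s>2D$ for large $d$.

The first two lattice coordinates are divided into intervals of length $\kappa s$, which gives each cell an *index* in $\mathbb Z^2$. The third coordinate is height. In any further coordinate, all cells occupy the same interval.

Put $\mu=\lceil2D/\kappa s\rceil+1$. Qubits within distance $2D$ have indices that differ by at most $\mu$ in each coordinate. Set $p=4\mu+2$ and $h=100p$. These three numbers are bounded in terms of $k$ and $\varepsilon$.

Section 4.4 fixes the soundness $\gamma$, in such a way that $q\le s$. It also fixes a table

$$\tau:[m]\times[q]\times[s]\to\{0,1\}.$$

Number the label cover vertices $1,\dots,n_0$. Reserve one vertical line of $\mathbb Z^2$ for each edge $e$, one for each label $a$, and one for each triple $(a,j,\beta)\in[q]\times[s]\times\{0,1\}$. Put these lines at abscissas $h,2h,\dots,(N-1)h$. The graph $G\subseteq\mathbb Z^2$ is the union of the following segments.

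- The *bus* of $v$ runs from $(0,vh)$ to $(2Nh,vh)$.
- The *connector* of $e=(v,v')$ joins the two buses along the line of $e$. Its endpoint on the bus of $v$ is $x_e$.
- The *probe* $(v,a)$ rises a distance $h/2$ from the bus of $v$, along the line of $a$.
- The *switch* $(v,a,j,\beta)$ does the same along the line of $(a,j,\beta)$.

The tree $P_v$ consists of the bus and probes of $v$, and the connectors of edges whose second endpoint is $v$. Each vertex of $G$ lies in at most two of these trees.

Besides the unknowns and checkers of Section 3.2, introduce $z'_{v,a,j}$, whose track is the bus of $v$, and $z''_{v,a,j,\beta}$, whose track is the corresponding switch. At the foot of that switch place the relation

$$z''_{v,a,j,\beta}+z'_{v,a,j}+\beta z_{v,a}=0 .\tag{5}$$

For $i\in[m]$, obtain $G_i$ from $G$ by deleting every switch with $\beta=\tau(i,a,j)$, except for its foot. Take $C=\bigoplus_{i=1}^mC(G_i)$.

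A qubit with location $(x,\rho)$ goes in the cell of index $x+(\rho,\rho)$, at the height of its register. Since $p<h$, at most two locations share an index. Each location has $O(m+qs)=O(s^k)$ qubits, so they fit with room to spare. Use the same arrangement inside cells all along the right halves of the buses, independently of $\tau$ and of the instance.

Enclose this copy of $|S\rangle$ in a box with margin $3D$, with all other qubits in $|0\rangle$. The box has volume $O_{k,\varepsilon}(n_0Ns^k)$. Tile a cube with $H$ such boxes and call the resulting state $|\psi\rangle$. We take $H$ polynomially large, so that $\eta=\sqrt{40/H}$ satisfies

$$8(n_1+1)\eta\le\frac1{32q},\tag{6}$$

where $n_1$ is the number of qubits of $|S\rangle$. Stabilizer generators of $|\psi\rangle$ can be computed in polynomial time.

### 4.2 Yes instances have depth $d$

Start from a satisfying labeling. For each $i$, extend its solution by

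$$z'_{v,a,j}=\tau(i,a,j)\,z_{v,a},\qquad z''_{v,a,j,\beta}=(\tau(i,a,j)+\beta)\,z_{v,a}.$$

The unknowns on deleted switches vanish, so (2) holds on each summand $C(G_i)$. We now implement Lemma 1. We use the fact that any permutation of a box of side $O(s)$ takes $O_k(s)$ layers of swaps [ACG94].

**Steps 1 and 2.** Create $\alpha_j$ and $y_j$ in cells at height $jT+T/2$. The matrix $\delta$ has $O(1)$ entries in each row and column, and they connect equal or touching cells. Its CNOT gates split into $O(1)$ matchings, each confined to disjoint $2\times2$ blocks of cells. Routing within the blocks implements them in depth $O_k(s)$.

**Transport.** Give the four registers disjoint sets of lines in the height direction. Move each $\alpha_j$ down and each $y_j$ up by $T/2$. Pipelined swaps do this in depth $T/2+O_k(s)$.

**Step 3.** The map $f_1$ acts within cells. In one cell it has $O(s^k)$ controls but only $O(s)$ targets, because all $m$ solutions use the same label at each $v$. Split it into $O(1)$ maps with $s^k$ controls and $s$ targets.

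For each of these, arrange the controls in $s^{k-1}$ rows of length $s$, with an empty line beside each row. Send a train of $s$ clean qubits along each empty line. The $j$-th qubit of a train adds up those controls in its row that feed target $j$. Then sum the trains along the other $k-1$ axes, add the totals into the targets, and undo the computation of the sums. This takes depth $O_k(s)$.

The total depth is $T/2+O_k(s)$, which is at most $d$ for small $\kappa_0$. All workspace consists of system qubits that return to $|0\rangle$. So Case 1 holds.

### 4.3 Reading lists from a circuit

Now let $W$ have depth at most $D$, at most $rn$ ancillas, and fidelity at least $0.01$. By Lemma 4 and Markov's inequality, there is a box for which $W$ is $\eta$-accurate and in which the number of ancillas is at most $2r$ times the volume. We work in this box.

**Choosing cuts.** The *candidate cuts* of a bus are its $N-1$ edges starting at abscissas $(N+1)h,\dots,(2N-1)h$. The *window* of a candidate consists of the sites within distance $3D$ of the $y_0$ qubits belonging to that edge, over all summands and slices. The windows are disjoint translates of one another, and each has $O_{k,\varepsilon}(s^k)$ sites.

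Cut each bus at the candidate whose window has the fewest ancillas. By the bound on the volume of the box, the chosen windows contain $O_{k,\varepsilon,r}(n_0s^k)$ ancillas in total. Hence, for a constant $\kappa_1=\kappa_1(k,\varepsilon,r)$, all but at most $n_0/8$ of them contain at most $\kappa_1s^k$ ancillas. Call the corresponding vertices $v$ *good*.

Also cut every probe at an edge in its middle.

**A truncated stabilizer.** Fix $i\in[m]$. Let $\chi$ be the indicator of the vertices of $G_i$ that are not beyond a cut. Let $g$ be the codeword with $b_0=\chi\otimes\mathbf 1$ in summand $i$, zero in the other summands, and $b_1=u_1b_0$.

This codeword has $\alpha_1=0$, $y_1=0$ and $y_0=\delta\chi\otimes\mathbf 1$. Its support consists of a set $A$ of $\alpha_0$ qubits and, for each cut $c$, a set $Y_c$ of $y_0$ qubits. Let $X$ be the product of Pauli $X$ operators on this support. It fixes $|S\rangle$, so

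$$\|X|\Psi\rangle-|\Psi\rangle\|\le2\eta .\tag{7}$$

**Replacement at the cuts.** For a cut $c$, consider the channel that applies $W^\dagger$, resets $\mathrm{Back}(Y_c)$ to $|0\rangle$, and applies $W$. This is the replacement process of [LL24], built from $W$ itself. It fixes $|\Psi\rangle$. Its Kraus operators are supported in the set $B_c$ of qubits within distance $2D$ of $Y_c$. Write $\mathcal E_c$ for its adjoint.

Distinct cuts are at least $h/2$ apart in $\mathbb Z^2$, so the sets $B_c$ are more than $2D$ apart. Let $X_c$ be the tensor factor of $X$ on $B_c$, and put $O_c=X_c\,\mathcal E_c(X_c)$. This operator is supported in $B_c$ and has norm at most $1$. For every set $I$ of cuts,

$$\Big(\prod_{c\in I}\mathcal E_c\Big)(X)=X\prod_{c\in I}O_c .\tag{8}$$

The left side has expectation $\langle X\rangle$. Using (7) twice, and the product structure on the $B_c$, we obtain

$$\Big|\prod_{c\in I}\langle O_c\rangle-1\Big|\le4\eta .\tag{9}$$

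For an unknown $\xi$ whose track contains $c$, let $Z_{c,\xi}$ be the product of Pauli $Z$ operators on those $\alpha_1$ qubits $(\xi,x)\otimes0$ that lie in $B_c$. Define the *value* of $\xi$ at $c$ by

$$F_i(c,\xi)=\langle Z_{c,\xi}\,O_c\,Z_{c,\xi}\rangle .$$

It is a complex number of modulus at most $1$.

**Lemma 5** (Values obey the relations). *Let $\sigma$ be a string of sign $\nu$. Suppose each of its ends is a probe tip, the right end of a bus, or the tip of a switch deleted from $G_i$. Suppose $\sigma$ crosses each cut $c$ along at most one unknown $\xi_c$. Then*

$$\Big|\prod_{c\text{ crossed by }\sigma}F_i(c,\xi_c)-(-1)^\nu\Big|\le\frac1{32q}.$$

*Proof.* We first verify the hypothesis of Lemma 3. Consider a codeword supported within distance $2D$ of a qubit of $A$. By (4), its $b_1$ is supported at indices within $\mu$ of the index of that qubit.

- It has $y_1=0$, because $2T-\kappa s>2D$.
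- Its $b_1$ vanishes on the end elements. Every end is at distance at least $h/4-1>p+\mu$ from the support of $\chi$ in some coordinate.
- Its $b_1$ vanishes on some slice. For any location $(x,\rho)$, one coordinate of its index is congruent to $\rho$ modulo $h$. So at most $2(2\mu+1)=p$ of the $p+1$ slices occur.

Lemma 2 shows that $\lambda_0$ vanishes on this codeword.

Let $O$ be the operator (8), with $I$ the set of all cuts. The operator $W^\dagger XW$ acts on $\mathrm{Back}(A)\cup\bigcup_c\mathrm{Back}(Y_c)$, and $\mathcal E_c$ removes its action on $\mathrm{Back}(Y_c)$. So $W^\dagger OW$ acts only on $\mathrm{Back}(A)$. Lemma 3 and (7) give

$$|\langle ZOZ\rangle-1|\le(8n_1+2)\eta .$$

By (3), $\lambda_0(g)=\nu$, and hence $ZXZ=(-1)^\nu X$. By (7) and (8), $\langle ZOZ\rangle$ is therefore within $2\eta$ of $(-1)^\nu\prod_c\langle ZO_cZ\rangle$.

Each cut is at distance at least $h/4-1$ from all relations and all other segments. So the factor of $Z$ on $B_c$ is $Z_{c,\xi_c}$ if $\sigma$ crosses $c$, and the identity otherwise. By (9), dropping the uncrossed cuts from the product costs at most $4\eta$. The total error is $8(n_1+1)\eta$, and (6) finishes the proof. ∎

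Let $\theta_i(v,a)$ be the value of $z_{v,a}$ at the cut of probe $(v,a)$. Let $\phi_i(v,a,j)$ be the value of $z'_{v,a,j}$ at the cut of the bus of $v$. Define

$$L_i(v)=\Big\{a:\ |\theta_i(v,a)-1|>\frac1{4q}\Big\}.$$

**Lemma 6.** *For every $i$, the lists $L_i$ match every edge. Moreover, for $a\in L_i(v)$ and $j\in[s]$,*

$$|\phi_i(v,a,j)-1|\le\frac1{32q}\ \text{ if }\tau(i,a,j)=0,\qquad|\phi_i(v,a,j)-1|\ge\frac7{32q}\ \text{ if }\tau(i,a,j)=1 .$$

*Proof.* Suppose $e$ is unmatched. Form a string from (1), ending each unknown $z_{v,a}$ at the tip of probe $(v,a)$. The product in Lemma 5 has at most $2q$ factors, each of modulus at most $1$ and within $1/(4q)$ of $1$. It is thus within $1/2$ of $1$. But the lemma puts it within $1/(32q)$ of $-1$, a contradiction.

Next take (5) with $\beta=\tau(i,a,j)$. End $z''$ at the tip of its deleted switch, $z'$ at the right end of its bus, and, if $\beta=1$, $z_{v,a}$ at the tip of probe $(v,a)$. Lemma 5 gives $|\phi\,\theta^\beta-1|\le1/(32q)$. For $\beta=0$ this is the claim. For $\beta=1$, use $|\theta-1|\le|\phi-1|+|\phi\theta-1|$. ∎

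### 4.4 The lists are short

Call $\tau(i,a,\cdot)\in\{0,1\}^s$ a *row* of the table. Lemma 6 says that the circuit near the cut of bus $v$ reveals every row $(i,a)$ with $a\in L_i(v)$. We now bound how much it can reveal.

The numbers $\phi_i(v,a,j)$, for all $i,a,j$, depend only on the gates inside the window of that cut. Indeed, $\mathcal E_c$ uses only gates within distance $2D$ of $Y_c$, and the reduced state on $B_c$ uses only gates within distance $3D$.

For good $v$, the window holds $O(s^k)$ qubits and $O(s)$ layers. There are $2^{O(s^{k+1}\log s)}$ ways to place the ancillas and gates. Round each gate to a net of precision $s^{-O(1)}$. A change of $\zeta$ in operator norm to the window circuit changes each $\phi$ by at most $6\zeta$, since the circuit occurs six times in its definition. As $q\le s$, we can keep the rounding error below $1/(32q)$ with $O(\log s)$ bits per gate.

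Each rounded circuit defines a table, whose entry $(i,a,j)$ is $1$ exactly when the rounded $\phi_i(v,a,j)$ is farther than $1/(8q)$ from $1$. We obtain a family $\mathcal T$ of tables with

$$|\mathcal T|\le2^{\kappa_2\,ms\log s},\qquad\kappa_2=\kappa_2(k,\varepsilon,r).$$

The layout inside a window depends on neither $\tau$ nor the instance, so neither does $\mathcal T$. By Lemma 6, for each good $v$ some member of $\mathcal T$ agrees with $\tau$ on at least $\sum_i|L_i(v)|$ rows.

**Choosing the parameters.** Set

$$w=\lceil8(\kappa_2\log s+2)\rceil,\qquad\gamma=\frac1{2w^2}.$$

Fact 1 gives $q=(\log s)^{O(1)}$, so $q\le s$ for large $d$. The probability that a uniformly random $\tau$ agrees with some member of $\mathcal T$ on at least $mw/8$ rows is at most

$$|\mathcal T|\cdot2^{mq}\cdot2^{-smw/8}\le2^{-ms}<1 .$$

Fix a table for which this does not happen. It has constant size and is built into the reduction.

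**Conclusion.** Suppose the instance is a no instance. For each $i$, at least $n_0/4$ vertices have $|L_i(v)|>w$. Otherwise, by regularity, emptying the long lists would leave more than half of the edges matched, contrary to Fact 2.

At least $n_0/8$ of these vertices are good. Averaging over $i$, some good $v$ has $\sum_i|L_i(v)|\ge mw/8$. This contradicts the choice of $\tau$. So $W$ does not exist and Case 2 holds, which proves Theorem 3. ∎

## 5 Geometries with covering schemes

An $(\ell,c,d)$ covering scheme [LL24] consists of $\ell$ families of vertex sets, called layers, with three properties:

1. The radius-$d$ neighborhood of each set has at most $c$ vertices.
2. Within a layer, these neighborhoods are disjoint.
3. Every ball of radius $(2\ell-1)d$ lies inside some set.

**Theorem 4.** *Fix $\ell\ge2$ and $\varepsilon\in(0,1)$. For every sufficiently large constant $d$ there is a constant $c$ for which the following problem is NP-hard. Given a graph of degree at most $c$, an $(\ell,c,d)$ covering scheme, and stabilizer generators of a state on the graph, distinguish:*

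- ***Case 1.*** *An ancilla-free Clifford circuit of depth at most $d$ prepares the state.*
- ***Case 2.*** *Every circuit of depth at most $(\ell-\varepsilon)d$, with any number of ancillas, has fidelity below $0.01$.*

*Proof.* Take $t=\ell-1$, a single summand $C=C(G)$, and

$$D=\lfloor(\ell-\varepsilon)d\rfloor,\qquad T=2\Big\lfloor\Big(1-\frac{\varepsilon}{2\ell}\Big)d\Big\rfloor,\qquad p=4D+1,\qquad\gamma=2^{-\kappa_3d}.$$

The constant $\kappa_3=\kappa_3(\ell)$ is chosen below. For large $d$ we have $\ell T>2D$.

**The geometry.** To build $G$, replace each label cover vertex $v$ by a balanced binary tree with root $o_v$ and $\Delta$ leaves. Replace each edge $e=(v,v')$ by a path of length $6\ell(\ell+1)d$ between its own leaves of the two trees, with midpoint $x_e$. The track $P_v$ is the tree of $v$ together with the adjoining half-paths. Let $Q_e$ be the path from $o_v$ to $o_{v'}$ through $x_e$. Its length is $O((\ell^2+\kappa_3)d)$.

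Form the Cartesian product of $G^t$, the path of slices, and a path of heights $0,\dots,\ell T$. Replace each vertex by a clique, and join adjacent cliques completely. The clique size is a constant, large enough to give every register qubit at a location its own lane through the heights, with as many lanes again left empty.

Place $|S\rangle$ on this graph, with the other qubits in $|0\rangle$. The final geometry and state consist of $H$ disjoint copies. We take $H$ polynomially large, so that $\eta=\sqrt{40/H}<1/(8n_1)$, where $n_1$ is the number of qubits of $|S\rangle$.

**The covering scheme.** On each path that replaces an edge, put a mark of color $j$ at position $5\ell dj$, for $j=1,\dots,\ell$. Any two marks are more than $4\ell d$ apart.

Deleting the marks of color $j$ splits $G$ into components of bounded size. Obtain a *piece* from each component by removing the vertices within distance $d$ of those marks. The sets of layer $j$ are the products of $t$ such pieces, taken with all slices, heights and lanes. The radius-$d$ neighborhood of a piece stays inside its component. This gives properties 1 and 2.

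Each of the $t=\ell-1$ coordinates of a point is within distance $2\ell d$ of at most one mark. So for some color, all coordinates are farther than $2\ell d$ from the marks of that color. This gives property 3.

**Yes instances.** Follow Lemma 1, creating $\alpha_j$ and $y_j$ at height $jT+T/2$. The matrix $\delta$ has $O(\ell)$ entries in each row and column, so Steps 1 and 2 take depth $O(\ell)$. Transport takes depth $T/2$.

In Step 3 each control has $O(\log q)$ targets in its own clique, and distinct controls have disjoint targets. Copying and uncopying through the empty lanes does this in depth $O(\log\log q)=O_\ell(\log d)$. The total depth is at most $d$ when $d$ is large.

**No instances.** Suppose a depth-$D$ circuit has fidelity at least $0.01$. By Lemma 4 it is $\eta$-accurate for some copy. Let $A$ be the whole register $\alpha_0$ of that copy. It has one qubit per location.

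For $x\in A$, equation (4) gives a set $V_x$ of at most $4^D$ basis elements that contains the support of $b_t$ for every codeword supported in $\{x\}^*$. These elements are located within distance $2D$ of the location of $x$. The graph of locations has degree at most $3\ell-1$. So $V=\bigcup_xV_x$ has at most $4^D(3\ell)^{2D}=(6\ell)^{2D}$ elements at any location.

Fix $i\in[t]$ and edges $e_j$ for $j\ne i$. Put $a$ in the list $L(v)$ if $V$ contains an element whose $i$-th factor is $(z_{v,a},o_v)$ and whose $j$-th factor is located on $Q_{e_j}$ for every $j\ne i$. These lists have size at most

$$w=(6\ell)^{2D}(p+1)\big(\max_e|Q_e|\big)^{t-1}.$$

Take $\kappa_3=4\ell\log(6\ell)+1$. Then $t\gamma w^2<1$ for large $d$.

Choose $e_1,\dots,e_t$ independently and uniformly. By Fact 2 and a union bound, there is an outcome in which every $e_i$ is unmatched by the lists that the other edges define. For each $i$, form a string $\sigma_i$ from (1), with its ends at the roots. It is located on $Q_{e_i}$ and ends only on unlisted labels. Hence no end element belongs to $V$.

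A codeword supported in $\{x\}^*$ has $y_t=0$, because $\ell T>2D$. Its $b_t$ vanishes on the end elements, and it misses one of the $4D+2$ slices. By Lemma 2, the hypothesis of Lemma 3 holds.

Finally, consider the codeword with $b_0=\mathbf 1$ and $b_j=u_jb_{j-1}$. Its support is exactly $A$. By (3) it has $\lambda_0=1$, since every $\sigma_i$ has sign $1$. The product $X$ of Pauli $X$ operators on $A$ therefore fixes $|S\rangle$ and anticommutes with $Z$. Lemma 3 gives

$$2(1-2\eta)\le2\langle X\rangle=|\langle ZXZ\rangle-\langle X\rangle|\le8n_1\eta<1,$$

which is a contradiction. ∎

## 6 From testing to learning

*Proof of Theorems 1 and 2.* Suppose a learner exists, and take an instance of Theorem 3 or Theorem 4. Its stabilizer generators let us prepare copies of $|\psi\rangle$ in polynomial time.

Run the learner on these copies for its allotted time. Reject unless it returns a circuit that respects the geometry, the depth bound and, for Theorem 1, the ancilla budget. Otherwise estimate the fidelity of that circuit to within $0.1$, by running it repeatedly and measuring the stabilizers of $|\psi\rangle$. Accept if the estimate exceeds $1/4$.

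In Case 1 the learner returns a valid circuit of fidelity at least $1/2$ with probability at least $2/3$. In Case 2 every valid circuit has fidelity below $0.01$. A constant number of repetitions therefore solves an NP-hard problem with bounded error. ∎
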